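# On the Ratio of a Kernel Density Estimator to Its Mean

Claude

*Autonomous unpublished manuscript*

## Summary

The results of Marron and Taylor (1984) on the modified likelihood rest on a uniform strong law for the ratio of a kernel estimator to its mean, proved for densities bounded away from 0 on a compact interval. Exact limits are found here for extending this law to the whole line, with kernels that are bounded, continuous and positive at the origin.

For a density of unbounded support and bandwidth $n^{-\theta}$, $0<\theta<1$, the law fails for every kernel that is $O(|u|^{-1/\theta})$. For a symmetric unimodal kernel with tails of exact order $|u|^{-p}$, $p<1/\theta$, it holds uniformly over all bandwidths of at least $n^{-\theta}$ if and only if the absolute moment of order $p/(1-p\theta)$ is finite. Series tests identify the densities for which some kernel obeys the law, both over such ranges and at one fixed bandwidth. Examples with Lipschitz kernels show that separability can fail, and that the law can hold at every fixed bandwidth without being uniform over bandwidths in $[1,2]$.

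## 1. Introduction

Suppose that $X,X_1,X_2,\ldots$ are independent, with density $f$ and distribution $F$. Throughout, a *kernel* is a bounded continuous probability density $K$ with $K(0)>0$. With $K_\lambda(u)=\lambda^{-1}K(u/\lambda)$, the kernel estimator and its mean are

$$f_\lambda(x)=n^{-1}\sum_{i=1}^nK_\lambda(x-X_i),\qquad m_\lambda(x)=f*K_\lambda(x).$$

Write $f_{\lambda,j}$ for the estimator computed without $X_j$. Following Wong (1983), Marron and Taylor (1984) compared two criteria for choosing $\lambda$:

$$\hat R^{CV}(\lambda)=n^{-1}\sum_i\log f_{\lambda,i}(X_i),\tag{1.1}$$

$$\hat R^{Jack}(\lambda)=n^{-1}\sum_i\Big[\log f_\lambda(X_i)-\log f_{\lambda,i}(X_i)+n^{-1}\sum_j\log f_{\lambda,j}(X_i)\Big].\tag{1.2}$$

They objected that Wong's argument, a law of large numbers in the space $C_b(\mathbb R)$ of bounded continuous functions, keeps $\lambda$ fixed. For Hölder continuous $K$, and $f$ supported on a compact interval and bounded away from 0 and $\infty$ there, they showed that both criteria equal $\int\log m_\lambda\,dF+o(1)$ a.s., uniformly over

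$$n^{-1/2+\beta}\le\lambda\le n^{-\beta},\tag{1.3}$$

where $\beta>0$ is small. The substance of their proof is their display (A.1): $f_\lambda/m_\lambda\to1$ a.s., uniformly over (1.3) and over the support of $f$.

The present paper asks how far this *ratio law* can be freed from the restriction on $f$. Put

$$\Delta_n(\lambda)=\sup_{x:\,m_\lambda(x)>0}\left|\frac{f_\lambda(x)}{m_\lambda(x)}-1\right|.$$

By continuity, suprema over $x$ and $\lambda$ may be taken over countable sets, so they are measurable.

Existing uniform bounds do not settle the question. Those of Einmahl and Mason (2005) control the ratio where $m_\lambda$ is not too small. Relative deviation inequalities, recently applied to kernel estimators by Portier (2026), require $n\lambda m_\lambda(x)$ to be large, and this cannot hold for all $x$. The closest work is that of Giné, Koltchinskii and Zinn (2004), who found exact tail conditions and zero–infinity laws for suprema of $|f_\lambda-m_\lambda|$ times a fixed weight. As in their work, a single observation decides the outcome here. However, the weight $1/m_\lambda$ changes with $\lambda$ and depends on the tail of the kernel. The importance of tails for likelihood cross-validation is known from Schuster and Gregory (1981) and Broniatowski, Deheuvels and Devroye (1989), and heavy-tailed kernels were proposed as a remedy by Hall (1987).

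Section 2 shows three ways in which the ratio law fails. Section 3 gives necessary and sufficient conditions for it, with no smoothness, boundedness or positivity assumed of $f$. The negative results concern the ratio law itself. They do not assert that the averages (1.1) and (1.2) fail to converge.

## 2. Counterexamples

Define

$$N_n(x,\lambda)=n\lambda m_\lambda(x)=nEK\big((x-X)/\lambda\big).$$

Keeping a single term of the estimator gives

$$f_\lambda(X_i)/m_\lambda(X_i)\ge K(0)/N_n(X_i,\lambda),\qquad i\le n.\tag{2.1}$$

A standard consequence of the Borel–Cantelli lemmas will be used repeatedly. For i.i.d. $Y_n\ge0$, almost surely $\limsup Y_n/n=\infty$ if $EY_1=\infty$, and $\max_{i\le n}Y_i/n\to0$ if $EY_1<\infty$. The letters $c,C$ denote positive constants that may change from line to line, and $\langle x\rangle=1+|x|$.

The first result shows that the usual kernels allow no extension to unbounded support, however light the tails of $f$ may be.

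**Theorem 1:** *Let $\theta>0$, let $K(u)=O(|u|^{-1/\theta})$, and let $\lambda_n=O(n^{-\theta})$ be nonrandom. For every density with unbounded support,*

$$\limsup_{n\to\infty}f_{\lambda_n}(X_n)/m_{\lambda_n}(X_n)=\infty\quad\text{a.s.}$$

The failure occurs at a sample point, so restricting $x$ to the support of $f$ does not help.

The other two failures occur with bandwidths that do not shrink. They are best seen against a case where the Banach space argument works. Put

$$w(y)=\sup_xK(x-y)/K(x),$$

with $w\equiv\infty$ if $K$ has a zero.

**Lemma 1:** *If $K>0$, $\log K$ is Lipschitz and $Ew(X/\lambda)<\infty$, then $\Delta_n(\lambda)\to0$ a.s.*

*Proof.* Rescale $X$ so that $\lambda=1$, and let $L$ be the Lipschitz constant. Then $m_1\ge K\cdot Ee^{-L|X|}$. Hence $Z(y)=K(\cdot-y)/m_1$ belongs to $C_b(\mathbb R)$, with

$$\|Z(y)\|\le Cw(y),\qquad\|Z(y')-Z(y)\|\le(e^{L|y-y'|}-1)\|Z(y)\|.$$

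So $Z$ is continuous and has separable range. By Mourier (1953), averages of i.i.d. elements of a separable Banach space with integrable norm converge a.s. in norm to their mean. The mean of $Z(X)$ is the constant function 1. ∎

**Example 1 (separability).** Marron and Taylor noted that Hölder continuity places the estimators in a separable subspace of $C_b(\mathbb R)$. On the whole line this need not survive division by $m_\lambda$. Take the Lipschitz kernel

$$K(u)=b\,\frac{2+\cos(u^2)}{1+u^2},$$

where $b$ is a normalizing constant, and any $f$ of bounded support. The elements $Z(X_i)=K(\cdot-X_i)/m_1$ are then uniformly bounded in norm.

As $x\to\infty$, the Riemann–Lebesgue lemma gives $x^2m_1(x)\to2b$. Thus, for fixed $n$,

$$\frac{f_1(x)}{m_1(x)}=1+\frac1{2n}\sum_i\cos\big((x-X_i)^2\big)+o(1).$$

Almost surely $\sum k_iX_i\ne0$ for every nonzero integer vector $(k_i)$, so $\sum k_i(x-X_i)^2$ is a nonconstant polynomial in $x$. By Weyl's criterion the $n$ phases are jointly equidistributed modulo $2\pi$. Therefore $\Delta_n(1)\ge1/2$ a.s. for every $n$. By Mourier's theorem, $Z(X)$ cannot lie almost surely in a separable subspace.

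**Example 2 (uniformity in $\lambda$).** There are a Lipschitz kernel and a density of finite variance such that

$$\Delta_n(\lambda)\to0\ \text{ a.s. for each }\lambda>0,\qquad\limsup_n\sup_{1\le\lambda\le2}\Delta_n(\lambda)=\infty\ \text{ a.s.}\tag{2.2}$$

For $j\ge2$ let $R_j=2^{j^2}$, $x_j=(1+1/j)R_j$ and $p_j=(jR_j)^{-2}$. Let $f$ spread mass $p_j$ uniformly on $[x_j,x_j+1]$, and the remaining mass uniformly on $[0,1]$. Take $K(u)$ proportional to $\langle u\rangle^{-2}d(u)$, where

$$d(u)=\min\Big\{1,\ \inf_{j\ge2}\langle u-R_j\rangle/j^2\Big\}.$$

Both $K$ and $\log K$ are Lipschitz. Also $d(x-y)\le\langle y\rangle d(x)$, so $w(y)\le\langle y\rangle^3$.

If $y$ lies outside all the windows $|y-R_j|\le2j^2$, then in fact $K(x-y)/K(x)\le4\langle y\rangle^2$. This is immediate when $d(x)=1$, and also when $\langle x-y\rangle\ge\langle x\rangle/2$. In the remaining case $\langle x\rangle\le2|y|$, and for some $j$ one has $|x-R_j|<j^2$ and $d(x)\ge j^{-2}$. Then $|x-y|\ge j^2$, and the ratio is at most $4y^2j^{-4}j^2$.

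Fix $\lambda$. For large $j$, the interval $\lambda^{-1}[x_j,x_j+1]$ can meet only the $j$th window. Meeting it would require $|1+1/j-\lambda|\le Cj^2/R_j$, which is false for large $j$. Since $EX^2<\infty$, it follows that $Ew(X/\lambda)<\infty$. Lemma 1 gives the first half of (2.2).

Now let $x\in[x_j,x_j+1]$ and $\lambda=1+1/j$. Since $X<x_j$ implies $X\le x_j/2$,

$$EK\big((x-X)/\lambda\big)\le CP(X\ge x_j)+C(jR_j)^{-2}E(2+|X|)\le Cp_j.$$

By (2.1), $1+\sup_{1\le\lambda\le2}\Delta_n(\lambda)\ge cY_n/n$, where $Y_n=\sum_jp_j^{-1}1\{X_n\in[x_j,x_j+1]\}$. As $EY_1=\infty$, the second half follows.

## 3. Positive Results

In view of Theorem 1, heavy-tailed kernels are needed. Let the smallest bandwidth be $a(n)$, where $a$ is positive and continuous on $[1,\infty)$ and, for some $0\le\theta<1$,

$$a(v)\text{ is nonincreasing and }v^\theta a(v)\text{ is nondecreasing.}\tag{3.1}$$

Call $K$ *symmetric unimodal* if it is even and nonincreasing on $[0,\infty)$. The tail condition is that, for some $c_0>0$ and some $p>1$ with $p\theta<1$,

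$$K(su)\ge c_0s^{-p}K(u)\qquad(s\ge1,\ u\in\mathbb R).\tag{3.2}$$

Define

$$\varphi(y)=\min\{v\ge1:\ vK(\langle y\rangle/a(v))\ge1\}.$$

Roughly, $\varphi(y)$ is the sample size at which the center of the sample contributes as much to the estimate at $y$ as one observation placed at $y$.

**Theorem 2:** *Assume (3.1), and let $K$ be symmetric unimodal and satisfy (3.2). For any density $f$:*

*(i) If $E\varphi(X)<\infty$, then $\sup_{\lambda\ge a(n)}\Delta_n(\lambda)\to0$ a.s.*

*(ii) If $E\varphi(X)=\infty$, then $\limsup_nf_{a(n)}(X_n)/m_{a(n)}(X_n)=\infty$ a.s.*

*(iii) The supremum in (i) tends to 0 in probability if and only if $vP(\varphi(X)\ge v)\to0$ as $v\to\infty$.*

If $K(u)\asymp\langle u\rangle^{-p}$ and $a(v)=v^{-\theta}$ with $p\theta<1$, the condition in (i) becomes

$$E|X|^{p/(1-p\theta)}<\infty.$$

For the Cauchy kernel on Marron and Taylor's range (1.3), the ratio law therefore holds if and only if $E|X|^{1/\beta}<\infty$. For a Student kernel with $r$ degrees of freedom, bandwidth $n^{-1/5}$ and unbounded support, Theorems 1 and 2 show that it holds if and only if

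$$r<4\quad\text{and}\quad E|X|^{5(r+1)/(4-r)}<\infty.$$

Both theorems of Marron and Taylor extend along with the ratio law.

**Corollary:** *Under the assumptions of Theorem 2(i), $\hat R^{CV}(\lambda)$ and $\hat R^{Jack}(\lambda)$ both equal $\int\log m_\lambda\,dF+o(1)$ a.s., uniformly over $a(n)\le\lambda\le a(1)$.*

The next result identifies the densities that can be reached by any kernel at all, even an asymmetric or multimodal one chosen with knowledge of $f$. Let $\pi_l=P(2^l\le\langle X\rangle<2^{l+1})$, and consider

$$\sum_{l\ge0}\ \inf_{v\ge1}\left\{\frac{2^l}{va(v)}+v\pi_l\right\}.\tag{3.3}$$

**Theorem 3:** *Assume (3.1). If (3.3) converges, there is a symmetric unimodal Lipschitz kernel for which $\sup_{\lambda\ge a(n)}\Delta_n(\lambda)\to0$ a.s. If (3.3) diverges, then for every kernel*

$$\limsup_n\ \sup_{a(n)\le\lambda\le2a(n)}f_\lambda(X_n)/m_\lambda(X_n)=\infty\quad\text{a.s.}$$

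*For $a(v)=v^{-\theta}$ and $q=1/(1-\theta)$, convergence of (3.3) is equivalent to*

$$\sum_{l\ge0}(2^{lq}\pi_l)^{1/(1+q)}<\infty.\tag{3.4}$$

For instance, if $f(x)\asymp|x|^{-1-q}(\log|x|)^{-\gamma}$ for large $|x|$, then (3.4) holds exactly when $\gamma>1+q$. A finite moment of order $q$ is thus not enough.

The last result treats a single fixed bandwidth.

**Theorem 4:** *Fix $\lambda>0$ and a density $f$.*

*(i) For a symmetric unimodal kernel, $\Delta_n(\lambda)\to0$ a.s. if and only if $Ew(X/\lambda)<\infty$.*

*(ii) There is a kernel for which $\Delta_n(\lambda)\to0$ a.s. if and only if*

$$\sum_{k\in\mathbb Z}P(k\le X<k+1)^{1/2}<\infty.\tag{3.5}$$

*When (3.5) holds, the kernel may be taken to be Lipschitz.*

By (i), the law on the whole line never holds for the normal kernel. For the Laplace kernel it holds exactly when $Ee^{|X|/\lambda}<\infty$.

Condition (3.5) is the one found by Giné and Zinn (1986) for the central limit theorem over bounded Lipschitz functions. It just fails for Marron and Taylor's example $F(x)=e^{-1/x}$, whose terms are of order $1/k$. So no kernel gives the ratio law for that density, even at a fixed bandwidth.

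On the other hand, (3.5) holds for the density with mass $2^{-k}$ spread on $[k!,k!+1]$, $k\ge1$, although (3.4) fails with $q=1$. For that density some kernel works at $\lambda=1$, but none works uniformly over $[1,2]$.

## Appendix: Proof of Theorems

Let $F_n$ denote the empirical measure, and put $D_n=\sup_I|F_n(I)-F(I)|$, the supremum being over intervals. By the Glivenko–Cantelli theorem, $D_n\to0$ a.s.

### Proof of Theorem 1

Put $p=1/\theta$. The hypotheses give

$$N_n(x,\lambda_n)\le CE\min\{n,|x-X|^{-p}\}.$$

By reflection, assume that the support is unbounded above. Choose $Q_j$ with $P(X>Q_j)=2^{-j}$ for $j\ge1$, and let $Q_0=-\infty$.

Fix $A>1$. The sequence $Q_j-A\sum_{1\le i<j}2^{-i/(2p)}$ tends to infinity, so it attains a new maximum at infinitely many $j$. For each such $j$,

$$Q_j-Q_i\ge A2^{-i/(2p)}\qquad(1\le i<j).$$

Let $x>Q_j$. Split the expectation over $\{X>Q_{j-1}\}$ and the events $\{Q_{i-1}<X\le Q_i\}$, $1\le i<j$. This gives

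$$N_n(x,\lambda_n)\le C\Big(n2^{1-j}+A^{-p}\sum_{i\ge1}2^{-i/2}\Big).$$

For $A^{-p}2^{j-1}<n\le A^{-p}2^j$, the right side is at most $CA^{-p}$, with $C$ independent of $A$.

These blocks of $n$ are disjoint. The events $\{X_n>Q_j\}$ are independent, and their probabilities sum to $A^{-p}/2+o(1)$ on each block. So infinitely many of them occur a.s. By (2.1) the upper limit is at least $cA^p$, and $A$ is arbitrary. ∎

### Proof of Theorem 2

The line will be sliced according to the size of $\varphi$, a device familiar from weighted empirical processes (Alexander (1987)). To reach the exact moment condition, the cost of a slice must depend on its expected number of observations rather than on $n$.

**Lemma 2:** *Let $S$ be a Borel set, $M$ a positive integer, $\mu=MF(S)$, $0<\varepsilon\le1$ and $r\ge1$. Outside an event of probability at most $C(\mu+\mu^2)e^{-cr}$, where $c,C$ depend only on $\varepsilon$,*

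$$n|F_n(I)-F(I)|\le\varepsilon(MF(I)+r)$$

*for all $n\le M$ and all intervals $I\subset S$.*

*Proof.* Suppose first that $\mu\le\varepsilon$. A violation then requires at least $h=\lfloor\varepsilon r\rfloor+1$ of the first $M$ observations to lie in $S$. This has probability at most $\mu^h/h!\le2\mu2^{-\varepsilon r}$.

If $\mu>\varepsilon$, cut the line into $\lceil8\mu/\varepsilon\rceil$ intervals whose intersections with $S$ have equal probability. There are at most $C\mu^2$ unions $B$ of consecutive intersections. For each of them, the maximal form of Bernstein's inequality gives

$$P\Big[\max_{n\le M}n|F_n(B)-F(B)|>\tfrac\varepsilon2(MF(B)+r)\Big]\le2e^{-\varepsilon^2r/10}.$$

Every interval $I\subset S$ lies between two such unions $B^-\subset B^+$, the first possibly empty, with $MF(B^+\setminus B^-)\le\varepsilon/4$. Outside the exceptional events, its deviation is therefore at most

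$$\tfrac\varepsilon2(MF(I)+\varepsilon/4+r)+\varepsilon/4\le\varepsilon(MF(I)+r).\qquad∎$$

*Preliminary bounds.* Put $\kappa=1-p\theta\in(0,1]$ and $\nu(v,y)=vK(\langle y\rangle/a(v))$. By (3.1) and (3.2),

$$\nu(sv,y)\ge c_0s^\kappa\nu(v,y)\qquad(s,v\ge1).\tag{A.1}$$

Since (3.2) forces $K>0$, the function $\varphi$ is finite. It is even, nondecreasing in $|y|$, and tends to infinity. By (3.2) and (A.1), there is $C_1\ge1$ such that

$$\langle x\rangle\le2\langle y\rangle\quad\text{implies}\quad\varphi(x)\le C_1\varphi(y).\tag{A.2}$$

Using (A.1) when $n\ge\varphi(x)$, and monotonicity of $K$ and $a$ otherwise,

$$\nu(n,x)\ge c\min\{n/\varphi(x),\,(n/\varphi(x))^\kappa\}.\tag{A.3}$$

Choose $b\ge1$ with $P(|X|\le b)\ge1/2$. Then $N_n(x,\lambda)\ge\frac n2K(b\langle x\rangle/\lambda)$. So by (3.2), for $\lambda\ge a(n)$,

$$N_n(x,\lambda)\ge cnK\big(\langle x\rangle/(2\lambda)\big)\ge c\,\nu(n,x).\tag{A.4}$$

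*Sufficiency.* Fix $\varepsilon\in(0,1]$. For $j\ge1$ and $k\ge0$, put

$$S_{jk}=\{y:\varphi(y)>2^{j-k}\},\qquad\mu_{jk}=2^jF(S_{jk}).$$

Let $G_j$ be the event on which both of the following hold:

- none of $X_1,\ldots,X_{2^j}$ lies in $S_{j0}$;
- for every $k\ge1$, the conclusion of Lemma 2 holds with $S=S_{jk}$, $M=2^j$ and $r=2^{\kappa k}$.

Then

$$P(G_j^c)\le C\sum_{k\ge0}(\mu_{jk}+\mu_{jk}^2)\exp(-c2^{\kappa k}).$$

If $E\varphi(X)<\infty$, then $\sum_j\mu_{jk}\le2^{k+1}E\varphi(X)$, and hence $\sum_jP(G_j^c)<\infty$. Under the condition in (iii), $\mu_{jk}\le C2^k$ and $\mu_{jk}\to0$ for each $k$, so $P(G_j^c)\to0$. In both cases

$$\eta_j=\sup_{v\ge2^j}vP(\varphi(X)\ge v)\to0.$$

It therefore suffices to show that on $G_j$, for $2^{j-1}<n\le2^j$,

$$\sup_{\lambda\ge a(n)}\Delta_n(\lambda)\le C(D_n+\eta_j+\varepsilon),\tag{A.5}$$

with $C$ independent of $\varepsilon$.

Fix $x$ and $\lambda\ge a(n)$, and write $N=N_n(x,\lambda)$. The sets $I_s=\{y:K((x-y)/\lambda)>s\}$ are intervals, and

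$$N=\int_0^{K(0)}nF(I_s)\,ds,\qquad\left|\frac{f_\lambda(x)}{m_\lambda(x)}-1\right|\le\frac1N\int_0^{K(0)}n|F_n(I_s)-F(I_s)|\,ds.$$

Let $s_0=K(\langle x\rangle/(2\lambda))$. By (A.4), the range $s\le s_0$ contributes at most $ns_0D_n/N\le CD_n$.

For $s>s_0$, every $y\in I_s$ satisfies $|y-x|<\langle x\rangle/2$. By (A.2) it follows that $\varphi(y)\ge\varphi(x)/C_1$. There are two cases.

If $\varphi(x)/C_1>2^j$, then $I_s\subset S_{j0}$, so $F_n(I_s)=0$. Also $nF(I_s)\le C_1\eta_jn/\varphi(x)$, while $N\ge cn/\varphi(x)$ by (A.3) and (A.4). The range $s>s_0$ thus contributes at most $C\eta_j$.

Otherwise choose $k\ge1$ with $2^{j-k}<\varphi(x)/C_1\le2^{j-k+1}$. Then $I_s\subset S_{jk}$, and the range $s>s_0$ contributes at most

$$\varepsilon\big(2N+K(0)2^{\kappa k}\big)/N.$$

Here $n/\varphi(x)\ge2^{k-2}/C_1$, so $N\ge c2^{\kappa k}$ by (A.3) and (A.4). This proves (A.5).

*Necessity.* Put $H(y)=P(|X|\ge y)$ and

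$$g(y)=\min\{\varphi(y),\,1/H(|y|/2)\}.$$

This function is nondecreasing in $|y|$ and tends to infinity. It is first shown that

$$vP(g(X)\ge v)\to0\quad\text{implies}\quad\varphi\le Cg.\tag{A.6}$$

The hypothesis gives $g(y)H(y)\le1/(2C_1)$ for large $y$. Write $t(y)=\varphi(y)H(y)$. For large $y$, either $g(y)=\varphi(y)$, in which case $t(y)\le1$, or else $H(y)\le H(y/2)/(2C_1)$, in which case $t(y)\le t(y/2)/2$ by (A.2). Induction over dyadic intervals shows that $t$ is bounded. Hence $1/H(y/2)\ge c\varphi(y/2)\ge c\varphi(y)/C_1$, which proves (A.6).

For $|x|\ge1$, splitting according to whether $|X|\ge|x|/2$ and using (3.2) gives

$$N_n(x,a(n))\le K(0)nH(|x|/2)+C\nu(n,x).$$

If $\varphi(x)>n$, then $\nu(\varphi(x),x)=1$ by continuity, and (A.1) gives $\nu(n,x)\le C(n/\varphi(x))^\kappa$. Since $g$ is bounded on $[-1,1]$, it follows that for $0<\delta<1$ and all large $n$,

$$g(x)\ge n/\delta\quad\text{implies}\quad N_n(x,a(n))\le C\delta^\kappa.\tag{A.7}$$

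If $E\varphi(X)=\infty$, then $Eg(X)=\infty$ by (A.6). So $\limsup g(X_n)/n=\infty$ a.s., and (A.7) yields

$$\liminf_nN_n(X_n,a(n))=0\quad\text{a.s.}\tag{A.8}$$

With (2.1), this proves (ii).

Finally, suppose that $\Delta_n(a(n))\to0$ in probability. For small $\delta$, (2.1) and (A.7) give $P(\max_{i\le n}g(X_i)\ge n/\delta)\to0$. Hence $vP(g(X)\ge v)\to0$, and (A.6) completes the proof of (iii). ∎

### Proof of the Corollary

Since $\max_{i\le n}\varphi(X_i)/n\to0$ a.s., (A.3) and (A.4) show that $N_n(X_i,\lambda)\to\infty$ uniformly in $i\le n$ and $\lambda\ge a(n)$. The quantities $n\lambda f_\lambda$ and $(n-1)\lambda f_{\lambda,j}$ differ by at most $K(0)$. By Theorem 2, every logarithm in (1.1) and (1.2) is therefore $\log m_\lambda(X_i)+o(1)$, uniformly.

It remains to show that $\int\psi_\lambda\,d(F_n-F)\to0$ uniformly, where $\psi_\lambda=\log(K(0)/(\lambda m_\lambda))$. This function is continuous and nonincreasing in $\lambda$. By (A.4), (3.1) and (3.2),

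$$0\le\psi_\lambda(x)\le C\log(n\langle x\rangle)\qquad(n\ge2).$$

Since $K(u)\le1/(2|u|)$, one has $\varphi(y)\ge c\langle y\rangle$, and so $E|X|<\infty$. Multiplying $\psi_\lambda$ by $1\{|x|\le n\}$ thus changes both integrals by $o(1)$, uniformly and a.s.

The truncated functions lie in $[0,C\log n]$. Choose $O(\varepsilon^{-1}\log n)$ bandwidths, including the endpoints, so that the means at consecutive ones differ by at most $\varepsilon$. Hoeffding's inequality and the Borel–Cantelli lemma give uniform convergence at these bandwidths. Monotonicity extends it to the whole range with an error of at most $\varepsilon$. ∎

### Proof of Theorem 3

Choose $p>1$ with $p\theta<1$, and put $k(u)=(1+u^2)^{-p/2}$. Every kernel that is a positive mixture of dilates of $k$ is symmetric unimodal and satisfies (3.2).

Suppose that (3.3) converges. Choose $v_l\ge1$ so that, with $u_l=2^l/a(v_l)$,

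$$\sum_l(u_l/v_l+v_l\pi_l)<\infty.$$

The function $\sum_lv_l^{-1}k(u/u_l)$ is integrable. It is also bounded and Lipschitz, because $u_l\ge1/a(1)$. Normalize it to obtain $K$.

For $\langle y\rangle<2^{l+1}$ one has $\nu(v_l,y)\ge v_lK(2u_l)\ge c$, so $\varphi(y)\le Cv_l$ by (A.1). Thus $E\varphi(X)\le C\sum v_l\pi_l<\infty$, and Theorem 2(i) applies.

Conversely, suppose that (3.3) diverges, and let $K$ be any kernel. Averaging over bandwidths reduces the problem to the unimodal case. Define a kernel $K^*$ by normalizing

$$u\longmapsto\int K(z)\langle z\rangle^{-1}k(u/\langle z\rangle)\,dz.$$

Then

$$\int_{1/2}^1K(su)\,ds\le CK^*(u).$$

For $|u|\ge1$, this follows by keeping only the $z$ between $u/2$ and $u$. For $|u|<1$, it follows from the boundedness of $K$. With stars marking quantities computed from $K^*$, Fubini's theorem gives

$$\min_{a(n)\le\lambda\le2a(n)}N_n(x,\lambda)\le2\int_{1/2}^1N_n(x,a(n)/s)\,ds\le CN_n^*(x,a(n)).\tag{A.9}$$

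Now put $v_l=\varphi^*(2^l-1)$ and $u_l=2^l/a(v_l)$. Then $u_{l+1}\ge2u_l$ and $K^*(u_l)\ge1/v_l$. Consequently

$$\sum_l\frac{u_l}{v_l}\le2\sum_l\int_{u_l/2}^{u_l}K^*(u)\,du\le1,\qquad\sum_lv_l\pi_l\le E\varphi^*(X).$$

Divergence of (3.3) forces $E\varphi^*(X)=\infty$. Apply (A.8) to $K^*$, and then use (A.9) and (2.1).

For the last assertion, let $b_l=(2^{lq}\pi_l)^{1/(1+q)}$. For every $v$,

$$b_l=(2^lv^{-1/q})^{q/(1+q)}(v\pi_l)^{1/(1+q)},$$

so the $l$th term of (3.3) is at least $b_l$. It is at most $2b_l$: take $v=(2^l/b_l)^q\ge1$ if $\pi_l>0$, and let $v\to\infty$ otherwise. ∎

### Proof of Theorem 4

Take $\lambda=1$, by rescaling $X$ in (i) and $K$ in (ii). Write $m=m_1$.

*Part (i).* For positive symmetric unimodal $K$,

$$w(y)=\sup_{u\ge0}K(u)/K(u+|y|).$$

Suppose that $Ew(X)<\infty$. Then $m\ge K\cdot E[1/w(X)]$, so $K(x-y)/m(x)\le Cw(y)$. As a function of $y$, the left side has intervals as its upper level sets. Truncation at height $A$ gives

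$$\Delta_n(1)\le AD_n+\int(Cw-A)_+\,d(F_n+F).$$

Let $n\to\infty$ and then $A\to\infty$.

Conversely, suppose that $\Delta_n(1)\to0$ a.s., and let $M=\max_{i\le n}X_i$. If $K$ were positive exactly on a bounded interval $(-b,b)$, then $f_1(M+b)=0$. But almost surely $F(M)$ is not among the countably many values that $F$ takes on intervals of constancy. So $F(M+2b)>F(M)$ and $m(M+b)>0$, which would give $\Delta_n(1)\ge1$. Hence $K>0$.

Fix one realized sample with $\Delta_n(1)\le1/2$ and $F(M)<1$. Choose $\delta>0$ with $P(M+\delta\le X\le M+1/\delta)>0$. For large $x$,

$$cK(x-M-\delta)\le m(x)\le2f_1(x)\le2K(x-M).$$

It follows that $w(\delta)<\infty$, and by iteration $w$ is finite everywhere. The same sample then gives the nonrandom bound $m\le2f_1\le CK$.

Consequently $1+\Delta_n(1)\ge w(X_n)/(Cn)$ for every sample and every $n$. This forces $Ew(X)<\infty$.

*Part (ii).* Suppose that (3.5) holds, and put $p_k=P(k\le X<k+1)$. Let $\gamma$ be the measure on $\mathbb Z$ of total mass $1/2$ with weights $\gamma_k$ proportional to $\sqrt{p_k}$. Let $L$ be the standard Laplace density, and define

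$$K=\tfrac12\sum_{i\ge0}\gamma^{*i}*L.$$

This is a bounded positive density, and $\log K$ has Lipschitz constant at most 1. In particular $K$ is Lipschitz.

Since $K\ge\gamma*K$, one has $K(x)\ge\gamma_kK(x-k)$. Therefore $w(y)\le e/\gamma_k$ on $[k,k+1)$ whenever $p_k>0$. So $Ew(X)\le C\sum\sqrt{p_k}<\infty$, and Lemma 1 applies.

Finally, suppose that (3.5) fails, and let $K$ be any kernel. Choose an integer $h\ge1$ such that $K\ge c>0$ on $[-1/h,1/h]$. Consider the cells $J_k=[k/h,(k+1)/h)$ of positive probability. They satisfy $\sum F(J_k)^{1/2}=\infty$, and $m>0$ on each of them.

Choose $z_k\in J_k$ with $m(z_k)\le h\int_{J_k}m$. Then $\sum m(z_k)\le h$, and the Cauchy–Schwarz inequality gives

$$\sum_kF(J_k)/m(z_k)=\infty.$$

Put $Y_n=1/m(z_k)$ when $X_n\in J_k$. Evaluating the estimator at $z_k$ shows that $1+\Delta_n(1)\ge cY_n/n$. Since $EY_1=\infty$, $\limsup\Delta_n(1)=\infty$ a.s. ∎

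## References

Alexander, K.S. (1987), "Rates of growth and sample moduli for weighted empirical processes indexed by sets", Probab. Theory Related Fields, 75, 379–423.

Broniatowski, M., Deheuvels, P. and Devroye, L. (1989), "On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate", Ann. Statist., 17, 1070–1086.

Einmahl, U. and Mason, D.M. (2005), "Uniform in bandwidth consistency of kernel-type function estimators", Ann. Statist., 33, 1380–1403.

Giné, E., Koltchinskii, V. and Zinn, J. (2004), "Weighted uniform consistency of kernel density estimators", Ann. Probab., 32, 2570–2605.

Giné, E. and Zinn, J. (1986), "Empirical processes indexed by Lipschitz functions", Ann. Probab., 14, 1329–1338.

Hall, P. (1987), "On Kullback–Leibler loss and density estimation", Ann. Statist., 15, 1491–1519.

Marron, J.S. and Taylor, R.L. (1984), "On the modified likelihood for density estimation", North Carolina Institute of Statistics, Mimeo Series #1560.

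Mourier, E. (1953), "Éléments aléatoires dans un espace de Banach", Ann. Inst. H. Poincaré, 13, 161–244.

Portier, F. (2026), "A uniform relative deviation inequality for VC-subgraph classes", arXiv:2607.11719.

Schuster, E.F. and Gregory, G.G. (1981), "On the nonconsistency of maximum likelihood nonparametric density estimators", Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface, 295–298.

Wong, W.H. (1983), "A note on the modified likelihood for density estimation", J. Amer. Statist. Assoc., 78, 461–463.
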